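# On the Limits of Combining Expansion and Resolution in QBF Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tentrup's calculus ∀Red+∀Exp+Res refutes quantified Boolean formulas (QBFs) by one round of universal expansion followed by level-ordered resolution. We determine how much more is gained if derived clauses may be expanded as well. Every further round gives an exponential speed-up, and for level-ordered proofs without strengthening we find the worst-case trade-off between rounds and size. However, no number of rounds reaches IR-calc. We construct formulas of size $O(n)$ with $n+3$ universal variables that IR-calc refutes in $O(n)$ steps. Every refutation that passes ordinary clauses over the original variables between expansion, long-distance Q-resolution and a SAT oracle needs $2^n$ clauses or an expansion with $2^n$ branches. This is one eighth of the complete expansion.

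## 1 Introduction

QBF solvers remove universal variables in two ways. Expansion-based solvers such as RAReQS [13] make copies of the formula for selected universal assignments. Clause-learning solvers and the clausal abstraction solver CAQE [16] delete universal literals from derived clauses. Each method can be exponentially better than the other, and several solvers use both [10, 15, 20].

Tentrup [20] formalized one such combination as the calculus ∀Red+∀Exp+Res. He showed that it has short refutations of formulas that are hard for both components. His expansion rule accepts only clauses of the input, so information flows once and in one direction. Two questions arise. Does it help to repeat the exchange? And does a repeated exchange reach IR-calc [7], the standard calculus that unifies expansion and Q-resolution?

In this paper, we answer both. We first allow the expansion rule to take derived premises. Nesting it $r+1$ times is exponentially stronger than nesting it $r$ times, even if only the weaker side may use Tentrup's strengthening rule. Without strengthening, a refutation of size $S$ with $M$ universal variables can be flattened to $r$ rounds and size $O(2^{M/r}S^2)$. The factor $2^{M/r}$ is optimal up to polynomial factors.

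Our main result is that the second answer is negative, by essentially the largest possible margin. We consider *exchange proofs*, which drop the level order, treat propositional reasoning as free, and allow any number of expansions. Their restriction is that each step returns a statement about the original variables, so the copies made by an expansion are discarded. If the statements are clauses, we give formulas with linear IR-calc refutations on which such proofs save at most a factor of eight over the complete expansion. This remains true with long-distance resolution, provided that clauses with merged literals stay inside that calculus. Without long-distance steps, a $2^n$ lower bound for formulas of size $n^{O(1)}$ also holds when the statements are $\mathrm{AC}^0[p]$ circuits of fixed depth.

## 2 Preliminaries

### 2.1 Quantified Boolean Formulas

A QBF has the form $\Phi=Q_1V_1\,Q_2V_2\cdots.\bigwedge_i C_i$. The blocks alternate, the last one is existential, and no clause $C_i$ is tautological. Variables in $V_k$ have *level* $k$. *Left of* and *right of* mean of strictly smaller and strictly larger level. We write $C^{\le k}$, $C^{>k}$ and $C^{[k,\ell]}$ for the literals of $C$ in the indicated levels. The literals $y$ and $\bar y$ are also written $(y\ne0)$ and $(y\ne1)$.

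A *play* is an assignment to all variables. A *strategy* $F$ extends each assignment $\mu$ of the universal variables to a play $F(\mu)$, such that each existential variable depends only on universal variables to its left. We say that $F$ *produces* these plays. The QBF is true if some strategy produces only plays that satisfy the matrix.

### 2.2 Resolution

Let $\pi$ be a resolution refutation and $E$ a clause that shares no variable with it. Given a subclause of $D\cup E$ for every leaf $D$, we can follow $\pi$ and derive a subclause of $E$ with no more steps. We call this *replaying* $\pi$.

A function $f:\{0,1\}^N\to\{0,1\}$ will be given by a circuit with $s\ge1$ gates of fan-in two. Its *gate clauses* define one variable per gate in the usual way.

**Lemma 1 (folklore).** *Take two copies of the gate clauses with common inputs, and unit clauses that give the two outputs different values. These clauses have a resolution refutation with $O(s)$ steps.*

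*Proof.* In topological order, derive the two clauses stating that the copies of a gate are equal. Each follows from earlier clauses over at most six variables and so takes $O(1)$ steps. ∎

### 2.3 Proof Systems

A proof system *p-simulates* another if it has refutations that are at most polynomially larger.

*IR-calc* [7] uses existential literals annotated with partial assignments to the universal variables to their left. For a clause $C$ without complementary universal literals, let $\tau_C$ be the least assignment that falsifies its universal literals. Let $\mathrm{ann}(C)$ consist of the existential literals of $C$, each annotated with the part of $\tau_C$ to its left. The axioms are the clauses $\mathrm{ann}(C_i)$. Resolution requires equal annotations on the pivot. *Instantiation* by $\sigma$ extends each annotation by the values that $\sigma$ gives to unassigned universal variables left of the literal.

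*LQU⁺-resolution* [4] contains Q-resolution and its long-distance extension. A clause mentions each variable at most once, and a universal variable may occur as a *merged literal* $u^*$. Two clauses can be resolved on any variable that occurs unmerged with opposite signs. Every other common variable must occur as the same unmerged literal, or else be universal and right of the pivot, in which case it becomes merged. Reduction deletes a universal literal, merged or not, that has no existential literal to its right.

Figure 1 places the calculi $\mathrm{Nest}_r$ and $\mathrm{Nest}$ of Section 3.

$$\forall\text{Red+}\forall\text{Exp+Res}\ \le\ \mathrm{Nest}_1\ <\ \mathrm{Nest}_2\ <\ \cdots\ <\ \mathrm{Nest}\ <\ \text{IR-calc}$$

**Fig. 1.** Each system is p-simulated by those to its right. The sign $<$ marks an exponential separation (Corollary 1 and Theorem 5).

### 2.4 Decision Lists

A *decision list* is a sequence of tests, each with an output, such that every input passes some test. It returns the output of the first test passed.

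A function $E$ with values in $\{0,1\}^k$ *excludes* $f$ if $E(x_1,\dots,x_k)\ne(f(x_1),\dots,f(x_k))$ for all inputs. An *excluding list* is a decision list for such a function with $k=4$. A decision list for $f$ gives an excluding list of the same length.

**Lemma 2.** *An excluding list for parity on $N=2n+4$ bits whose tests are conjunctions of literals has length greater than $2^n$.*

*Proof.* Independently set each variable to 0, set it to 1, or leave it free, each with probability $1/3$. Fix a test and one of the four input blocks. With probability $(2/3)^N$, no literal of the test in this block is falsified and the test mentions every free variable of the block.

Suppose the length is at most $2^n$. Since $4\cdot2^n(2/3)^N<1$, some restriction avoids all these events. The first test that it does not falsify omits a free variable in every block. The inputs that extend the restriction and pass this test all get the same output, yet they realize all 16 parity vectors. ∎

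The next lemma adapts an argument of Amir, Beigel and Gasarch [2].

**Lemma 3.** *Fix $k$ and let $E$ exclude $f$. Then $f(x)$ is computed by a constant-depth circuit of size $N^{O(1)}$ from values of $E$ at tuples with $x$ in one position and constants elsewhere.*

*Proof.* For $k=1$ we have $f=1-E$. For $k>1$, say that a $(k-1)$-tuple $\mathbf y$ *decides* $x$ if $E(x,\mathbf y)$ ends with the vector $f(\mathbf y)$. The first bit is then $1-f(x)$.

Suppose every nonempty $Y\subseteq\{0,1\}^N$ has a tuple that decides at least a $2^{-k}$ fraction of it. Greedy choice gives $O(N)$ tuples that together decide all inputs. Then $f(x)=1$ if and only if $E(x,\mathbf y)=(0,f(\mathbf y))$ for one of them.

Otherwise, fix a set $Y$ without such a tuple. For each $\mathbf y$, consider the last $k-1$ bits of $E(x,\mathbf y)$ for random $x\in Y$. The vector $f(\mathbf y)$ has probability below $2^{-k}$, while some vector has probability at least $2\cdot2^{-k}$. By Hoeffding's inequality and a union bound, one sample of $O(N)$ elements of $Y$ estimates all these probabilities, for all $\mathbf y$, within $2^{-k}/3$. Constant-depth circuits of polynomial size can accept frequencies of at least $\frac53 2^{-k}$ and reject those of at most $\frac43 2^{-k}$ [1]. Returning the first accepted vector excludes $f$ on $(k-1)$-tuples, and induction applies. ∎

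**Lemma 4.** *For every prime $p$ and depth $\delta$ there is a $\gamma$ such that, for large $n$, majority on $n^\gamma$ bits has no excluding list of length at most $2^{4n}$ whose tests are depth-$\delta$ $\mathrm{AC}^0[p]$ circuits of size at most $2^n$.*

*Proof.* By Lemma 3, such a list gives $\mathrm{AC}^0[p]$ circuits for majority of size $2^{O(n)}$ and of a depth $\delta'$ independent of $\gamma$. Such circuits need size $2^{\Omega(N^{1/(2\delta')})}$ on $N$ bits [17, 18]. Take $\gamma=4\delta'$. ∎

## 3 Proof Calculi

### 3.1 A Proof System for Nested Expansion

We recall the rules of [20]. A *proof object* $P^k$ is a set $P$ of clause indices with a level $k$. Write $P[k,\ell]=\bigcup_{i\in P}C_i^{[k,\ell]}$. The object $P^k$ represents the clause $P[1,k]$, and a refutation derives an object of level 0.

- **(init)** Derive $\{i\}^k$ if $C_i^{>k}=\emptyset$.
- **(res)** Let $Q_k=\exists$. From objects $P_t^k$ and a resolution refutation of the clauses $P_t[k,k]$, derive $(\bigcup_tP_t)^{k-1}$.
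- **(∀red)** Let $Q_k=\forall$. From $P^k$ derive $P^{k-1}$ if $P[k,k]$ is not tautological.

The optional *strengthening rule* applies at an existential level $k$. From $(P\cup\{i\})^k$ it derives $(P\cup\{a\})^k$ and objects $\{\bar a,j\}^k$ with $C_j^{>k}\subseteq C_i^{>k}$. The fresh variable $a$ counts as existential of level $k$. Its literals take part in resolution refutations and are dropped from their conclusions.

A *branch at level $k$* is an assignment $\alpha$ to all universal variables of level at least $k$. Let $D$ be a clause over these levels that $\alpha$ does not satisfy. Its *instance* under $\alpha$ is obtained by deleting the universal literals and replacing each existential variable by a copy indexed with the part of $\alpha$ to its left. We add one rule.

- **(nest)** Let $Q_k=\exists$. Given objects $P_t^{\ell_t}$ with $\ell_t\ge k$, a set of branches at level $k$, and a resolution refutation of the instances of the clauses $P_t[k,\ell_t]$, derive $(\bigcup_tP_t)^{k-1}$.

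We call the resulting calculus $\mathrm{Nest}$. It includes strengthening only where we say so. The *size* of a proof counts objects, branches and resolution steps. Its *depth*, or number of rounds, is the largest number of (nest) steps on a path. $\mathrm{Nest}_r$ allows depth at most $r$. Tentrup's expansion rule is the case of (nest) in which all premises come from (init), so his calculus lies in $\mathrm{Nest}_1$.

In the next two proofs, we view (res) and (∀red) also as steps with branches and a refutation of instances. For (res), take any single branch. For (∀red), take one branch that falsifies $P[k,k]$, so that the instance is the empty clause.

**Theorem 1.** *IR-calc p-simulates $\mathrm{Nest}$.*

*Proof.* For every object whose clause $C$ has no complementary universal literals, we derive a subclause of $\mathrm{ann}(C)$. For (init) this is an axiom.

Consider a step at level $k$ with conclusion $C$ and refutation $\pi$. A leaf of $\pi$ comes from a premise with clause $C'$ and a branch $\alpha$. The assignment $\tau_C\cup\alpha$ falsifies all universal literals of $C'$, so by induction we have a subclause of $\mathrm{ann}(C')$. Instantiate it by $\tau_C\cup\alpha$. Its literals of level below $k$ now belong to $\mathrm{ann}(C)$. The others belong to the leaf, once $\tau_C$ is added to the index of every copy in $\pi$. Replaying $\pi$ completes the step. ∎

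**Theorem 2.** *Let $\Phi$ have $M\ge1$ universal variables and a $\mathrm{Nest}$ refutation of size $S$. For every $r\ge1$, it has a $\mathrm{Nest}_r$ refutation of size $O(2^{M/r}S^2)$.*

*Proof.* Let $w=\lceil M/r\rceil$, and let $\nu(k)$ count the universal variables of level below $k$. A step at level $k$ lies in *band* $\lfloor\nu(k)/w\rfloor$. A (nest) step with $\nu(k)=M$ is a (res) step, so we may assume that all (nest) steps lie in bands $0,\dots,r-1$.

Fix a (nest) step at level $k$. Let $R$ contain this step and, recursively, every step of the same band that derives a premise of a member of $R$. The other premises of members of $R$ form the *frontier*. They come from (init) or from higher bands, and the union of their index sets is that of the conclusion. We derive the conclusion from the frontier in one (nest) step.

Let $k^*$ be the largest level of a member of $R$. Let $U$ be the set of universal variables in levels $k,\dots,k^*-1$, so $|U|<w$. For every member at a level $k'$, each of its branches $\alpha$, and every assignment $\eta$ to $U$, form the branch that follows $\eta$ below level $k'$ and $\alpha$ from there on. This gives at most $2^wS$ branches.

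For each member with conclusion $P^{k'-1}$, and each $\eta$ that does not satisfy $D=P[k,k'-1]$, we derive a subclause of the instance of $D$ under $\eta$. A leaf of the member's refutation comes from a premise $P_t^{\ell_t}$ and a branch $\alpha$. Under the branch formed from $\eta$ and $\alpha$, the instance of $P_t[k,\ell_t]$ consists of this leaf, with copies renamed, and literals of the instance of $D$. If the premise is in the frontier, this instance is available. Otherwise $\ell_t<k^*$, so the instance depends only on the values of $U$, and induction supplies a subclause. Now replay the member's refutation.

For the step we fixed, $D$ is empty. We have thus obtained a refutation with at most $2^wS$ resolution steps. After all (nest) steps are replaced in this way, a path contains at most one from each band. ∎

### 3.2 Exchange Proofs

Our lower bounds hold in a much more liberal model. A *line* is a Boolean function of the variables of $\Phi$, written for example as a clause or a circuit.

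**Definition 1.** An *exchange refutation* is a sequence of lines that ends with the constant 0. Each line is a clause of the matrix or follows from earlier lines by one of these rules.

- **(imp)** Derive any propositional consequence of a set of lines.
- **(red)** From $L$ derive $L[u=c]$, where $u$ is universal, $c\in\{0,1\}$, and $L$ has no variable right of $u$.
- **(exp)** From a set $\Gamma$ derive $L$ *with $b$ branches* if the following holds. For every play $\omega$ that falsifies $L$, there is a set $T$ of at most $b$ universal assignments such that, for every strategy $F$ producing $\omega$, some play $F(\mu)$ with $\mu\in T$ falsifies a line of $\Gamma$.

The *length* is the number of lines. The *size* is their total size plus the number of branches. The *depth* is the largest number of (exp) steps on a path. The refutation is *clausal* if its lines are non-tautological clauses.

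The rules (imp) and (red) meet the condition of (exp) with one branch, but do not count towards the depth. All rules are sound, because the plays of a winning strategy satisfy every derived line. We do not require that steps can be checked efficiently. Every false QBF with $M$ universal variables is refuted by one (exp) step with $2^M$ branches.

**Lemma 5.** *A $\mathrm{Nest}_r$ refutation of size $S$ yields a clausal exchange refutation of depth at most $r$ and size $S\cdot|\Phi|^{O(1)}$. With strengthening, the same holds with depth-three circuits as lines.*

*Proof.* Let $J(i,k)=\{i\}$ without strengthening, and $J(i,k)=\{j: C_j^{>k}\subseteq C_i^{>k}\}$ with it. Put
$$A_i^k=\bigwedge_{j\in J(i,k)}C_j^{\le k}.$$
Translate $P^k$ into the disjunction of its members. An index $i$ is read as $A_i^k$, and so is a fresh variable introduced for $i$. We use the following fact for $k\le\ell$.

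$(*)$ A play that falsifies $A_i^{k-1}$ and satisfies $A_i^\ell$ satisfies $C_i^{[k,\ell]}$.

Indeed, some $j\in J(i,k-1)\subseteq J(i,\ell)$ has $C_j^{\le k-1}$ false and $C_j^{\le\ell}$ true, and $C_j^{[k,\ell]}\subseteq C_i^{[k,\ell]}$.

Lines for (init) follow from the matrix. Strengthening repeats a line and adds tautologies, since $J(j,k)\subseteq J(i,k)$. For (res), a play that satisfies the premises and falsifies the conclusion would, by $(*)$, satisfy the refuted clauses. So this is an (imp) step. For (∀red), apply (red) to the variables of the block with values that falsify $P[k,k]$. By $(*)$, the result implies the conclusion.

For (nest), let $\omega$ falsify the conclusion. Form $T$ by extending each branch with the universal values of $\omega$ below level $k$. If $F$ produces $\omega$, then all plays $F(\mu)$ with $\mu\in T$ falsify the conclusion. They also give a well-defined value to every copy of a variable. If they all satisfied the premises, then by $(*)$ these values would satisfy the refuted instances. So this is an (exp) step.

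Finally, omit lines that are identically true. ∎

## 4 Lower Bounds

A *test from a proof* is the negation of one of its lines, with some variables fixed to constants. For clausal proofs, such a test is a conjunction of literals or is constantly false, in which case it can be dropped.

### 4.1 Comparison Between Nesting Depths

Let $f$ be non-constant and $I\subseteq\{1,\dots,d\}$. We define a game with $d$ stages. In stage $j$, the existential player chooses $X_j$ and the universal player tries to guess a bit $o_j=f_j(X_j)$.

For $j\in I$, we have $f_j=f$, the set $G_j$ holds the gate variables of a circuit on $X_j$, and $o_j$ is its output. For $j\notin I$, we have $X_j=\{o_j\}$ and $G_j=\emptyset$. The formula $\mathrm{Chain}(d,I,f)$ has the prefix
$$\exists b_0X_1\ \forall u_1\ \exists G_1b_1X_2\ \forall u_2\cdots\forall u_d\ \exists G_db_d.$$
Its matrix contains $(b_0)$, $(\bar b_d)$, the gate clauses, and the *links*
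$$\Lambda_j^c=\bar b_{j-1}\lor(o_j\ne c)\lor(u_j\ne c)\lor b_j\qquad(1\le j\le d,\ c\in\{0,1\}).$$

*Example 1.* For $I=\emptyset$, this is a variant of the formulas of [14] that are hard for expansion. For $I=\{d\}$ and parity, it is a variant of the formula in [20, Theorem 7].

**Lemma 6.** *If $I$ has no two consecutive elements, then $\mathrm{Chain}(d,I,f)$ has a $\mathrm{Nest}_{|I|}$ refutation of size $O(d+|I|s)$.*

*Proof.* Let $R_d$ be the initial object for $(\bar b_d)$. For $j<d$ with $j+1\notin I$, let $R_j$ denote two objects of level $2j+1$ that represent $\bar b_j\lor o_{j+1}$ and $\bar b_j\lor\bar o_{j+1}$. Suppose we have $R_j$ with $j\ge1$.

If $j\notin I$, apply (res) to $R_j$ and $\Lambda_j^c$, followed by (∀red). The two values of $c$ give $R_{j-1}$.

If $j\in I$ and $j>1$, apply (nest) at level $2j-1$ with two branches that differ in $u_j$. The premises are $R_j$, the gate clauses and links of stage $j$, and $\Lambda_{j-1}^c$. As $j-1\notin I$, the last premise contributes the unit clause $b_{j-1}$. The two copies of $o_j$ are then forced to differ, and Lemma 1 applies. After (∀red), the two values of $c$ give $R_{j-2}$.

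If $j=1\in I$, use $(b_0)$ in place of $\Lambda_{j-1}^c$, which ends the refutation. If we reach $R_0$, apply (res) with $(b_0)$. ∎

The universal player *hits* in stage $j$ if $u_j=f_j(X_j)$, and *misses* otherwise. Given a set $T$ of universal assignments, the existential player can follow the *halving rule*. It considers the members of $T$ that agree with the universal moves so far, and chooses $X_j$ so that at most half of them hit. If $|T|<2^n$, no member hits in $n$ consecutive stages played by this rule.

**Theorem 3.** *Let $I$ contain $r+1$ elements at pairwise distance greater than $n\ge1$. Suppose $\mathrm{Chain}(d,I,f)$ has an exchange refutation of depth at most $r$ and length $S$, with fewer than $2^n$ branches per step. Then $f$ has a decision list of length at most $S$ with tests from the proof.*

*Proof.* Assume there is no such list. Call a play *canonical* if its gate values are correct, and $b_j=1$ exactly when stages $1,\dots,j$ are all hits. Let $W_j$ be the set of canonical plays with a miss in some stage up to $j$. The matrix holds on $W_d$.

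*Claim 1. Let $j+n\le d$. If the premises of an (exp) step hold on $W_{j+n}$, then its conclusion holds on $W_j$.*

Let $\omega\in W_j$ have its first miss in stage $m$, and let $|T|<2^n$. Define a strategy $F$ with canonical plays. It follows $\omega$ while the universal moves agree with $\omega$, and uses the halving rule afterwards. Then $F$ produces $\omega$. If $\mu\in T$ hits in stages $1,\dots,m$, it has left $\omega$, so it misses by stage $m+n$. Hence $F(\mu)\in W_{j+n}$ for all $\mu\in T$. By the definition of (exp), $\omega$ cannot falsify the conclusion.

*Claim 2. Let $j\in I$, and let a set of lines hold on $W_j$. These lines, and those that the proof derives from them by (imp) and (red), hold on a common nonempty set containing $W_{j-1}$.*

Let $L_1,L_2,\dots$ be the derived lines in order. A *history* $h$ is a choice of $X_1,\dots,X_{j-1}$, completed canonically with hits. A history and a value $x$ of $X_j$ fix all variables left of $u_j$. The conclusion of a (red) step on $u_j$ *eliminates* $(h,x)$ if it is false there. Let $Z_t$ consist of $W_{j-1}$ and those canonical plays with first miss in stage $j$ whose pair $(h,x)$ is not eliminated by $L_1,\dots,L_t$. We prove by induction on $t$:

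(a) The given lines and $L_1,\dots,L_t$ hold on $Z_t$.

(b) If $(h,x)$ is first eliminated by a line $L[u_j=c]$ among these, then $f(x)=c$.

Statement (b) implies that every history has a value $x$ that is not eliminated. Otherwise the eliminating lines, restricted by $h$, would give a decision list for $f$. In particular, $Z_t$ is nonempty.

An (imp) step preserves both statements. Let $L_t=L[u_i=c]$ and $\omega\in Z_t$. If $i=j$ and the first miss of $\omega$ is in stage $j$, then $L_t(\omega)=1$ by the definition of $Z_t$. In the other cases, it suffices to find a play in $Z_{t-1}$ that agrees with $\omega$ left of $u_i$ and has $u_i=c$.

If setting $u_i=c$ leaves a miss before stage $j$ among stages $1,\dots,i$, any canonical continuation works. The same is true if $i>j$. In the remaining case, $i<j$ and stages $1,\dots,i$ are hits. Continue with hits up to stage $j-1$, choose a value of $X_j$ that is not eliminated, and miss. This proves (a).

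For (b), let $L_t=L[u_j=c]$ be the first line to eliminate $(h,x)$. The canonical plays through $(h,x)$ with $u_j=1-f(x)$ lie in $Z_{t-1}$ and satisfy $L$. Hence $c=f(x)$, which proves Claim 2.

Now take $j_0>\dots>j_r$ in $I$ with gaps greater than $n$. We show by induction on $\rho$ that the lines of depth at most $\rho$ hold on a nonempty set containing $W_{j_\rho-1}$. For $\rho=0$, apply Claim 2 to the matrix. For $\rho>0$, the lines of smaller depth hold on $W_{j_{\rho-1}-1}\supseteq W_{j_\rho+n}$. By Claim 1, the (exp) conclusions of depth $\rho$ hold on $W_{j_\rho}$, and Claim 2 applies again. For $\rho=r$, the constant 0 holds on a nonempty set, a contradiction. ∎

**Corollary 1.** *Fix $r\ge1$. There are formulas of size $O(n)$ with $\mathrm{Nest}_{r+1}$ refutations of size $O(n)$ whose $\mathrm{Nest}_r$ refutations need size $2^n/n^{O(1)}$. With $n^{O(1)}$ in place of $O(n)$, the lower bound also holds for $\mathrm{Nest}_r$ with strengthening.*

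*Proof.* Let $d=r(n+1)+1$ and $I=\{1+t(n+1):0\le t\le r\}$. Lemma 6 gives the upper bound. For the lower bound, combine Lemma 5 and Theorem 3. Use parity and Lemma 2 for the first statement, and majority and Lemma 4 for the second. ∎

Thus two rounds can already be exponentially shorter than the strongest calculus of [20]. Moreover, one family matches Theorem 2 for all $r$ at once.

**Corollary 2.** *Let $I$ be the set of odd numbers up to $d$, and let $f$ be parity on $2d+4$ bits. For every $r\ge1$, the smallest $\mathrm{Nest}_r$ refutation of $\mathrm{Chain}(d,I,f)$ has size $2^{d/r}$, up to a factor $d^{O(1)}$.*

*Proof.* Lemma 6 and Theorem 2 give the upper bound. Let $\Delta=2\lfloor(d-1)/(2r)\rfloor>d/r-3$. If $\Delta=0$, the lower bound is trivial. Otherwise $I$ contains $1,1+\Delta,\dots,1+r\Delta$. By Theorem 3 and Lemma 2, a clausal exchange refutation of depth $r$ needs $2^{\Delta-1}$ branches or $2^d$ lines. Apply Lemma 5. ∎

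### 4.2 Comparison to IR-calc

We now remove the bound on the depth. The formula $\mathrm{Cyc}(n,f)$, for $n\ge1$, has the prefix
$$\exists X_0X_1X_2X_3\ \forall zz'\ \exists y\ \forall v\ \exists b_0e_1\ \forall u_1\ \exists b_1e_2\cdots\forall u_n\ \exists b_nG_0G_1G_2G_3.$$
Indices $i\in\{0,1,2,3\}$ are taken modulo 4, and $X$ is the union of the blocks $X_i$. *Option* $i$ is the assignment $z=z'=i\bmod2$, $y=\lfloor i/2\rfloor$. Let $O_i$ be the clause over $z,z',y$ that only option $i$ falsifies.

Let $[f(X_i)=c]$ consist of the gate clauses over $X_i,G_i$ and the unit clause that sets the output to $c$. Let $B$ consist of $(b_0)$ and the links $\bar b_{j-1}\lor(e_j\ne c)\lor(u_j\ne c)\lor b_j$ for $1\le j\le n$ and $c\in\{0,1\}$. For each $i$, the matrix contains

$$\begin{aligned}
&O_i\lor v\lor K&&\text{for }K\in[f(X_i)=1],&&(1)\\
&O_i\lor\bar v\lor K&&\text{for }K\in B,&&(2)\\
&O_i\lor\bar v\lor\bar b_n\lor K&&\text{for }K\in[f(X_{i+1})=0].&&(3)
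\end{aligned}$$

The formula has size $O(n+N+s)$ and $n+3$ universal variables.

Option $i$ makes two claims. The claim $f(X_i)=1$ is checked if $v=0$. The claim $f(X_{i+1})=0$ is checked only if $v=1$ and the universal player hits $n$ times. A strategy must choose one even and one odd option, and any such pair contradicts itself on some block. In every pair, one of the two conflicting claims lies behind the $n$ stages.

**Lemma 7.** *$\mathrm{Cyc}(n,f)$ has an IR-calc refutation with $O(n+s)$ steps.*

*Proof.* Let $\tau_i$ set $z=z'=i\bmod2$. Let $Y_i$ be the $y$-literal of $O_i$ annotated with $\tau_i$, so that $Y_{i+2}=\overline{Y_i}$. Fix $i$ and put $\sigma=\tau_i\cup\{v=1\}$.

The axioms (3) for $i$ and (1) for $i+1$ contain two copies of the circuit on the unannotated inputs $X_{i+1}$, with different outputs. Replaying Lemma 1 gives $Y_i\lor Y_{i+1}\lor\bar b_n^{\sigma}$.

Suppose we have $Y_i\lor Y_{i+1}\lor\bar b_j^\sigma$ with $j\ge1$. Instantiate it by $u_j=c$, which changes only the last literal. Resolve the result with the axiom
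$$Y_i\lor\bar b_{j-1}^\sigma\lor(e_j\ne c)^\sigma\lor b_j^{\sigma,u_j=c}.$$
Resolving the clauses for $c=0$ and $c=1$ on $e_j^\sigma$ gives $Y_i\lor Y_{i+1}\lor\bar b_{j-1}^\sigma$.

At the end, the axiom $Y_i\lor b_0^\sigma$ gives $Y_i\lor Y_{i+1}$. These four clauses are refuted in three steps. ∎

*Safe plays.* A play is *mixed* if $z\ne z'$. In this subsection, a play is *canonical* if:

- $z=z'$;
- $b_j=1$ exactly when $u_\ell=e_\ell$ for all $\ell\le j$;
- the gate variables are all 0 if $v=1$ and $b_n=0$, and have their correct values otherwise.

A canonical play with $v=1$ and $b_n=0$ is *quiet*, and its part outside $X$ is a *tail*. There are $4^{n+1}$ tails. Every tail forms a quiet play with every value of $X$, so a tail carries no information about $f$.

An assignment $x$ to $X$ has *type $i$* if $f(x_{i+1})=0$ and $f$ is 1 on the other three blocks. For such an $x$, a play extending $x$ is *safe* if it is mixed, or canonical with option $i$, or canonical with option $i-1$ and $v=0$. It is *admissible* if it is safe, or quiet with option $i-1$. Both claims of option $i$ and the first claim of option $i-1$ are true. Hence all admissible plays satisfy the matrix.

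**Lemma 8.** *Fix $x$ of type $i$. Consider an (imp) or (red) step, or an (exp) step with fewer than $2^n$ branches. If its premises hold on all admissible plays, then its conclusion holds on all safe plays.*

*Proof.* It suffices to treat (exp). Let $\omega$ be safe and $|T|<2^n$. Define a strategy $F$ that sets $X=x$. If $z\ne z'$, it gives every existential variable its value in $\omega$. If $z=z'$, it chooses $y$ to obtain option $i$ or $i-1$ and plays canonically. Under option $i-1$ with $v=1$, it chooses the $e_j$ by the halving rule. Elsewhere it takes them from $\omega$.

Then $F$ produces $\omega$. Every $\mu\in T$ that reaches option $i-1$ with $v=1$ misses, so its play is quiet. Thus $F(\mu)$ is admissible for all $\mu\in T$, and $\omega$ satisfies the conclusion. ∎

In the next two proofs we build decision lists that output an index, read as the vector of $f$-values of that type. Such a list excludes $f$ as soon as no input of type $i$ receives the output $i$.

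**Theorem 4.** *Suppose $\mathrm{Cyc}(n,f)$ has an exchange refutation of length $S$ with fewer than $2^n$ branches per step. Then $f$ has an excluding list of length at most $4^{n+1}S$ with tests from the proof.*

*Proof.* Go through the lines $L$ in order. For each tail $\theta$, test whether $L(x,\theta)=0$, and if so output the option of $\theta$. Every input passes a test of the last line.

Let $x$ have type $i$, and let $L$ be the first line that is false on some admissible play. It is not a clause of the matrix, so by Lemma 8 it holds on all safe plays. Hence it is false on a quiet play, and the list stops no later than at $L$. All quiet plays with option $i$ are safe, so they satisfy $L$ and all earlier lines. The output is therefore not $i$. ∎

For clauses, we can avoid the factor $4^{n+1}$ and add long-distance resolution. A clausal exchange refutation *with LQU⁺ steps* may also use the two rules of that calculus. Clauses with merged literals may be premises and conclusions of these two rules only.

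**Theorem 5.** *Let $f$ be parity on $2n+4$ bits. Then $\mathrm{Cyc}(n,f)$ has size $O(n)$, has $n+3$ universal variables, and has an IR-calc refutation with $O(n)$ steps. Every clausal exchange refutation, even with LQU⁺ steps, has more than $2^n$ lines or a step with at least $2^n$ branches.*

*Proof.* Lemma 7 gives the upper bound. Consider a refutation with fewer than $2^n$ branches per step. We construct an excluding list with at most one conjunction per line, and Lemma 2 finishes the proof.

We read a merged literal $u^*$ as $(u\ne g)$, where $g$ is a function of the variables left of $u$ (cf. [19]). Ordinary literals have constant $g$. When a step merges two literals, the new function follows the premise whose pivot literal is false. All other literals keep their functions. Every resolvent is then a propositional consequence of its premises.

The *$X$-part* of a line consists of its literals over $X$. Call a line *critical* if

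(i) it has no merged literal, and some tail falsifies all its literals outside $X$; or

(ii) it has no existential literal right of $v$.

In case (i), label the line with the option of such a tail. Otherwise, label it with an option that falsifies its unmerged literals over $z,z',y$, or with 0 if there is none. The list goes through the critical lines in order, tests whether the $X$-part is false, and outputs the label. The empty clause is critical, so some test is passed.

Let $x$ have type $i$, and let $L$ be the line at which the list stops. We show in four steps that its label is not $i$.

*1. All lines up to and including $L$ hold on the safe plays.* We use induction. Clauses of the matrix and resolvents are immediate.

A line before $L$ without merged literals holds on every quiet play extending $x$, since otherwise the list would have stopped there. With the induction hypothesis, it holds on all admissible plays. So Lemma 8 covers (imp), (red) and (exp).

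An LQU⁺ reduction of $z$, $z'$ or $v$ has a critical premise. Its $X$-part is therefore true, and the conclusion has the same $X$-part.

Finally, suppose a safe play falsifies the conclusion of an LQU⁺ reduction of $u_j$. Keep its values left of $u_j$ and continue in prefix order. Choose the universal values to falsify the literals of the premise, and the existential values canonically unless the play is mixed. The new play is safe. It falsifies the premise, whose existential literals all lie left of $u_j$. This contradicts the induction hypothesis.

*2. Each of these lines with a false $X$-part mentions both $z$ and $z'$.* Otherwise, falsify its literals in prefix order and use an unmentioned variable to make $z\ne z'$. This gives a mixed play, contrary to step 1.

*3. Neither $z$ nor $z'$ is merged in $L$.* Otherwise $L$ comes from an LQU⁺ step and satisfies (ii). If this step is a reduction or has its pivot in $X$, then some premise satisfies (ii) and has a false $X$-part. The list would have stopped there. For any other pivot, both premises have false $X$-parts, so both mention $z$ and $z'$. These variables are not right of the pivot, so they cannot be merged in the resolvent.

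*4. The label is not $i$.* In case (i), this follows from step 1, because quiet plays with option $i$ are safe. Otherwise, all literals of $L$ right of $y$ are universal. Take any assignment to $z,z',y$ that falsifies the literals of $L$ over these variables. If it had $z\ne z'$ or were option $i$, it could be continued to a safe play that falsifies $L$. So every such assignment is an option other than $i$. ∎

The bound is optimal up to a factor of eight, since the complete expansion has $2^{n+3}$ branches. With Lemma 5, it gives the last separation in Fig. 1. Theorem 4 extends the separation to more expressive lines.

**Corollary 3.**

1. *For every prime $p$ and depth $\delta$, there are formulas with IR-calc refutations of size $n^{O(1)}$ whose exchange refutations with depth-$\delta$ $\mathrm{AC}^0[p]$ lines need size $2^n$, for large $n$.*
2. *If exchange refutations with Boolean formulas as lines p-simulate IR-calc, then $\mathrm{P/poly}\subseteq\mathrm{NC}^1/\mathrm{poly}$.*

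*Proof.* For the first part, let $f$ be majority and apply Lemma 7, Theorem 4 and Lemma 4.

For the second, let $f$ have a circuit of size $s\ge N$. For all $n\le s$, the simulation gives refutations of $\mathrm{Cyc}(n,f)$ of size at most $s^a$, with $a$ constant. For large $s$ we may take $n=\lfloor a\log_2s\rfloor+1$, so that $2^n>s^a$. Theorem 4 gives an excluding list of length $s^{O(1)}$ whose tests are formulas of size $s^{O(1)}$. By Lemma 3, $f$ has formulas of size $s^{O(1)}$. ∎

## 5 Related Work

The closest work is Tentrup's [20]. His Theorem 7 separates one round of expansion from both components, and Corollary 1 continues this to every number of rounds. His Theorem 8, given with a proof sketch, states that his calculus does not p-simulate Q-resolution, and hence not IR-calc. That argument exploits the level order. It does not apply to exchange proofs, which contain all of Q-resolution. Böhm and Beyersdorff [11] analyze the core procedure of CAQE, without expansion.

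Lonsing, Egly and Seidl [15] use bounded expansion and SAT calls to supply axioms for Q-resolution. Bloem et al. [10] combine clause learning with an expansion solver. Exchange proofs allow clauses to flow in both directions. They do not model preprocessing that rewrites the formula, dependency schemes or symmetry rules. Treating propositional reasoning as free follows Beyersdorff, Hinde and Pich [9].

Beyersdorff et al. [6] show that ∀Exp+Res p-simulates Q-resolution when the number of blocks is bounded. Theorem 2 is a flattening of a similar kind, performed separately in $r$ bands. Chew and Slivovsky [12] show that extended Frege with universal reduction p-simulates IR-calc, so some restriction on the lines is needed in Corollary 3.

Our formulas use known components. The chain of guesses derives from Janota and Marques-Silva [14], and the four conflicting options resemble the $2\times2$ case of their completion principle. The use of parity, and of a doubled universal variable to block merging, comes from [8]. Extracting decision lists from reduction steps goes back to [3, 5]. That method does not apply directly here, because a single expansion can compare two copies of any circuit. We combine it with the halving rule, and in Section 4.2 we extract only a list that rules out one answer.

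## 6 Conclusion

Repeating Tentrup's combination of expansion and resolution gives a strict hierarchy. In the nested calculus without strengthening, allowing only $r$ rounds costs a factor $2^{M/r}$ in the worst case, up to polynomial factors. The whole hierarchy remains exponentially weaker than IR-calc. Adding a SAT oracle and long-distance resolution does not close this gap, as long as only ordinary clauses are exchanged.

The short refutation in Lemma 7 keeps two copies of the single variable $y$ in a clause while it removes the inner universal variables. A natural next step is a clausal abstraction algorithm whose refinements can retain a few such copies.
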